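# Polynomial-size quadratic convex reformulations cannot keep the semidefinite bound under branching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic convex reformulation solves one semidefinite program, stores its bound in a convex mixed-integer quadratic program, and then branches on that program. We ask whether some reformulation keeps the semidefinite bound at every node. For an explicit family of 0-1 quadratically constrained programs with $n$ variables, we prove that this requires size $2^{n^{\Omega(1)}}$, whatever the auxiliary variables and real coefficients.

More generally, for a constant $c>0$, consider any reformulation of size at most $2^{n^c}$ made of linear equations and of arbitrary constraints, convex or not, on at most $n^c$ variables each. There are nodes where the semidefinite bound is exact, while $2^{n^c}$ further nodes of integer or spatial branching leave a gap of a factor $n^c$. Each constraint may be convexified exactly over each box, but no other cuts are generated during the search.

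Finally, in the family of Billionnet, Elloumi and Lambert, we show that linearizing all constraints, which is optimal at the root, can turn a 0-1 branching tree with three leaves into one of exponential size.

**Key words:** Integer quadratic programming, convex reformulation, semidefinite programming, spatial branch-and-bound, lower bounds

## 1 Introduction

We study exact methods for the program

$$(QP)\quad \min\{f_0(x):\ f_r(x)\le b_r\ (r=1,\dots,m),\ x\in\{0,1\}^n\},$$

where $f_r(x)=\langle Q_r,xx^T\rangle+c_r^Tx$. Billionnet, Elloumi and Lambert [4] add variables $Y$ that equal $xx^T$ at integer points, choose matrices $S_r\succeq0$, and replace $f_r$ by the convex function

$$\langle Q_r,Y\rangle+c_r^Tx+\langle S_r,xx^T-Y\rangle .$$

We call the resulting program $(QP_{S_0,\dots,S_m})$. In its continuous relaxation, $y_{ii}=x_i$ and the other entries of $Y$ satisfy the McCormick inequalities. Let $(SDP)$ be the relaxation with all $S_r=0$ and the additional constraint $Y\succeq xx^T$. The main result of [4] is that the best reformulation has the same bound as $(SDP)$, and that it may be chosen with all constraints linearized.

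The purpose of this method, which goes back to [5], is to confine semidefinite programming to preprocessing. The alternative is to solve a semidefinite program at each node, as in [7]. The guarantee of [4], however, concerns only the root. Later work uses several convex quadratics [9, 21], spatial branching [10], nonconvex reformulations [20] or facial reduction [17]. This raises a general question. Can any reformulation of reasonable size, prepared in advance, retain the strength of $(SDP)$ once variables are fixed?

Known limits on conic representations do not answer it. The semidefinite cone has no second-order cone lift [11, 27], but a reformulation only has to represent the integer points. The lower bounds for linear extended formulations in [6, 18] need a quantitative gap. Fixing a variable acts as an infinite penalty, so a formulation can exploit arbitrarily small slacks. For the same reason, polyhedral approximation [3] does not reduce quadratic constraints with unrestricted coefficients to linear ones.

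The closest work comes from circuit complexity. With linear constraints and no branching, our question is a form of the lower bound problem for monotone linear programs [16, 23]. Sheshadri [28] proves exponential clique-colouring bounds for circuits of such programs, when the bit length of the data is charged. Bound propagation alone is related to monotone real circuits [24].

We give a negative answer in a model that combines linear equations, arbitrary nonlinear constraints on few variables, unrestricted real data, and branching with renewed convexification (Theorem 1). This theorem concerns the subproblems at the nodes. For the family of [4], we also compare complete trees: reformulations with $m$ nonlinear functions can be exponentially better than all those with $m-1$ (Theorem 2).

Section 2 defines the model and states Theorem 1. Section 3 establishes estimates for random colourings. Section 4 uses them to build points of a relaxation, and Section 5 extends the construction to trees. Section 6 treats the family of [4], and Section 7 concludes.

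**Notation.** We write $w_J$ for the restriction of a vector $w$ to the indices in $J$, and $\mathbf 1_H$ for the indicator of a set $H$. A box is a product of intervals, which need not be closed or bounded. An infeasible minimization problem has value $+\infty$.

## 2 A general family of reformulations

### 2.1 Reformulations and trees

**Definition 1.** A *reformulation* of $(QP)$ is a program

$$(F)\quad \min\{w_0:\ w\in E,\quad w_J\in K_J\ \ (J\in\mathcal J)\},$$

where $E$ is an affine subspace and each $K_J\subseteq\mathbb R^J$ is an arbitrary set. The variables $w$ include those of $(QP)$. Every feasible $x$ must extend to a feasible $w$ with $w_0\le f_0(x)$. The *size* of $(F)$ is the larger of $|\mathcal J|$ and the number of variables. Its *width* is $\max_{J\in\mathcal J}|J|$.

We assume neither that $(F)$ is exact nor that it can be computed efficiently.

**Definition 2.** The *bound* of $(F)$ on a box $B$ is

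$$v_F(B)=\inf\{w_0:\ w\in E\cap B,\quad w_J\in\operatorname{conv}(K_J\cap B_J)\ \ (J\in\mathcal J)\}.$$

A *branching* selects a variable $w_j$ and two half-lines of opposite directions, open or closed, whose union contains $w_j$ for every feasible $w$. Each child restricts $w_j$ to one of the half-lines. A *tree* is obtained from a root box by finitely many branchings.

These definitions cover the following constructions.

- A linear inequality is an equation with a slack in $\mathbb R_+$. Integrality is the constraint $w_j\in\mathbb Z$.
- A convex quadratic or second-order cone constraint splits, after a linear change of variables, into convex constraints of width at most 3. A program with $\nu$ variables and constraints of these kinds has size $O(\nu^2)$.
- Products $y_{ij}=x_ix_j$, and the other unary and binary operations of factorable programming, have width at most 3. The bound $v_F(B)$ then includes their best convex relaxations over $B$.
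- Tightening the range of a variable, by propagation or by optimizing over the relaxation, is a branching in which one child is discarded at once.

### 2.2 The main result

Throughout Sections 2 to 5, $\rho$ is a sufficiently large power of two, and

$$q=\rho^3=2^\ell,\qquad N=q^{34}.$$

Let $V$ be a set of $N$ vertices. We consider the program

$$(P_N)\begin{cases}\min\ -\sum_{v\in V}x_v\\ \text{s.t.}\quad x_vx_{v'}=e_{vv'}&\text{for all pairs }\{v,v'\}\subseteq V\\ \qquad\ x_v,\ e_{vv'}\in\{0,1\}.\end{cases}$$

It has $n=N(N+1)/2\le\rho^{204}$ variables. A *colouring* $\gamma$ assigns one of $q$ colours to each vertex. Let $B_\gamma$ be the node obtained by fixing $e_{vv'}=0$ whenever $\gamma(v)=\gamma(v')$.

The next observation is the usual bound on the Lovász theta function [19].

**Proposition 1.** *At each node $B_\gamma$, the bound of $(SDP)$ equals the optimal value of the subproblem, which is at least $-q$.*

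*Proof.* Let $U$ be a colour class and $\sigma_U=\sum_{v\in U}x_v$. Since $Y\succeq xx^T$,

$$\sigma_U^2\le\sum_{v,v'\in U}y_{vv'}=\sigma_U .$$

Hence $\sigma_U\le1$. Selecting one vertex in each nonempty class attains all these bounds. □

**Theorem 1.** *Let $(F)$ be a reformulation of $(P_N)$ of size at most $2^\rho$ and width at most $\rho$. For all but a fraction $2^{-q}$ of the colourings $\gamma$, every tree with root $B_\gamma$ and at most $2^\rho$ nodes has a leaf $B$ with*

$$v_F(B)\le-q^2 .$$

This gives the statement in the abstract with $c=1/204$.

**Corollary 1.** *Consider a mixed-integer reformulation of $(P_N)$ with a convex quadratic objective and linear, convex quadratic or second-order cone constraints. If its continuous relaxation bound exceeds $-q^2$ at every node $B_\gamma$, then it has at least $2^{\rho/3}$ variables and constraints in total. This applies in particular if it matches $(SDP)$ at every node.*

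*Proof.* Otherwise it can be written with width 3 and size $O(2^{2\rho/3})\le2^\rho$. Its continuous relaxation bound is at most $v_F(B_\gamma)$. Theorem 1, applied to the tree with one node, gives a contradiction. □

**A discussion of the assumptions.** The width must be limited, since $(SDP)$ itself has polynomial size.

The reformulation must also be chosen before the node is known. For a given $\gamma$, take $S_0=\sum_U\mathbf 1_U\mathbf 1_U^T$ and linearize the constraints. The objective at $B_\gamma$ becomes $\sum_U(\sigma_U^2-2\sigma_U)$, which gives the exact bound. Thus each node has a perfect convexification of its own, but no reformulation in Theorem 1 serves more than a fraction $2^{-q}$ of the colourings.

Finally, a result of this generality has to concern subproblems, because Definition 1 allows the constraint that $w_0$ is at least the optimal value of $(QP)$.

**Plan of the proof.** We take feasible solutions of $(P_N)$ that select $q^2$ vertices. None of them lies in $B_\gamma$. We nevertheless find an affine combination of their extensions, with some negative coefficients, that belongs to the relaxation at a leaf.

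## 3 Signed averages over transversals

### 3.1 Spread sets

Put $k=q^2$ and $R=q^{16}$. Split $V$ into blocks $V_1,\dots,V_k$ of $R^2$ vertices each. A *partial transversal* has at most one vertex in each block, and a *transversal* has exactly one. Let $\Omega$ be the set of transversals, and $\Omega(C)$ the set of those containing $C$. Functions on $\Omega$ carry the inner product $(f,g)=|\Omega|^{-1}\sum_zf(z)g(z)$ and its norm.

The *core* and the *weight* of a nonempty set $H\subseteq\Omega$ are

$$C(H)=\bigcap_{z\in H}z,\qquad \Phi(H)=R^{|C(H)|}\,\frac{|H|}{|\Omega|}.$$

Since $|H|/|\Omega|\le R^{-2|C(H)|}$, we have

$$R^{|C(H)|}\le1/\Phi(H),\qquad |H|/|\Omega|\ge\Phi(H)^2. \tag{1}$$

A nonempty set $A\subseteq\Omega$ is *spread* if $|A\cap\Omega(C)|\le R^{-|C\setminus C(A)|}|A|$ for every partial transversal $C$. This notion and the next lemma are standard [1, 15].

Put $\varepsilon=2^{-3\rho}$. A spread set *has level $a$* if its weight is at least $\varepsilon^a$. In particular, $\Omega$ has level 0.

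**Lemma 1.** *Every nonempty $H$ contains a spread set of weight at least $\Phi(H)$. Consequently, if $A$ has level $a$, every subset of $A$ with at least $\varepsilon|A|$ elements contains a spread set of level $a+1$.*

*Proof.* Take a subset $A'$ of $H$ of maximum weight. If $C$ violated the spread condition, $A'\cap\Omega(C)$ would have larger weight. For the second statement, note that $H\subseteq A$ implies $C(H)\supseteq C(A)$. □

A spread set $A$ of level at most $\rho+1$ has weight at least $2^{-4\rho^2}$. By (1),

$$|C(A)|\le d:=\frac{\rho^2}{4\ell},\qquad \frac{|A|}{|\Omega|}\ge2^{-8\rho^2}. \tag{2}$$

We also use that there are at most $(N+1)^j\le2^{35\ell j}$ partial transversals with at most $j$ vertices.

### 3.2 A signed density

Identify the colours with $\Gamma=\mathbb F_2^\ell$. From now on, $\gamma:V\to\Gamma$ is uniformly random. A set of vertices is *rainbow* if its colours are distinct. For $z\in\Omega$, let $\gamma(z)\in\Gamma^k$ list the colours of its vertices.

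The following density makes a transversal look rainbow on any $q$ blocks. It is the Sherali–Adams solution of the pigeonhole principle [8]. Its use together with Fourier decay on spread sets follows [18].

For $\alpha\in\Gamma^k$, let $|\alpha|$ be the number of nonzero components, and let $\chi_\alpha(\zeta)=(-1)^{\sum_i\alpha_i\cdot\zeta_i}$. For $|\alpha|\le q$, let $\hat\psi(\alpha)$ be the expectation of $\chi_\alpha(\zeta)$ when the components of $\zeta$ on the support of $\alpha$ are uniformly random distinct colours. Define

$$\psi_\gamma(z)=\sum_{|\alpha|\le q}\hat\psi(\alpha)\chi_\alpha(\gamma(z)),\qquad \mu_\gamma(H)=(\psi_\gamma,\mathbf 1_H).$$

At most $q^{3j}$ indices have $|\alpha|=j$, and at most $q^{3q}$ have $|\alpha|\le q$. In particular, $|\psi_\gamma|\le q^{3q}$.

**Lemma 2.** *Let $C$ be a partial transversal with $|C|\le q$. On $\Omega(C)$,*

$$\psi_\gamma(z)=\sum_\alpha\beta_\alpha\chi_\alpha(\gamma(z)),$$

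*where $|\alpha|\le q$ and $\alpha$ vanishes on the blocks met by $C$. The coefficients depend only on the colours of $C$, and $|\beta_\alpha|\le q^{|C|}$. Moreover, for $|\alpha|\le q-|C|$:*

*i) if $C$ is rainbow, then $\beta_0\ge1$ and $|\beta_\alpha|\le\beta_0$;*

*ii) if $C$ is not rainbow, then $\beta_\alpha=0$.*

*Proof.* Let $I$ index the blocks met by $C$. Group the terms of $\psi_\gamma$ by their components outside $I$. Each group has at most $q^{|C|}$ terms. If $|\alpha|\le q-|C|$, all choices of components in $I$ occur. Orthogonality of characters then gives

$$\beta_\alpha=q^{|C|}\,\mathbb E\big[\mathbf 1_{\{\zeta_I=\gamma(C)\}}\chi_\alpha(\zeta)\big],$$

where $\zeta$ has uniformly random distinct colours on $I\cup\operatorname{supp}\alpha$. Both assertions follow. □

Put $\eta=2q^{-q/2}$.

**Lemma 3.** *For sets fixed independently of $\gamma$, each of the following assertions fails with probability at most $2^{-q^3}$.*

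*i) Let $A$ be spread with $|C(A)|\le q/2$, and let $H\subseteq A$ with $|H|\ge|A|/q$. The average of $\psi_\gamma$ over $H$ is at least $1/2$ if $C(A)$ is rainbow. Otherwise its absolute value is at most $q^{-q/2}$.*

*ii) Let $H\subseteq\Omega$ be nonempty. Then $\mu_\gamma(H)\ge-\eta$. If $C(H)$ is not rainbow, then also $\mu_\gamma(H)\le\eta$.*

*Proof.*

⋄ We first prove i). Apply Lemma 2 with $C=C(A)$. For $|\alpha|=j\ge1$, let $Z_\alpha$ be the average of $\chi_\alpha(\gamma(z))$ over $H$. It is a multilinear polynomial of degree $j$ in the independent uniform signs $(-1)^{\alpha_i\cdot\gamma(v)}$, where $v\in V_i$ and $\alpha_i\ne0$. Its coefficients are nonnegative, sum to 1, and are at most $qR^{-j}\le q^{-15j}$. Hence $\mathbb E Z_\alpha^2\le q^{-15j}$.

The hypercontractive inequality [22, Theorem 9.21] states that $\|Z\|_{L^p}\le(p-1)^{j/2}\|Z\|_{L^2}$ for $p\ge2$ and every polynomial $Z$ of degree at most $j$ in such signs. With $p=q^3$, it gives $\|Z_\alpha\|_{L^p}\le q^{-6j}$. Thus $\sum_{|\alpha|=j}|Z_\alpha|$ has $L^p$ norm at most $q^{-3j}$. By Markov's inequality, outside an event of probability $q^{1-q^3}$,

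$$\sum_{|\alpha|=j}|Z_\alpha|\le q^{-2j}\qquad(j=1,\dots,q).$$

The terms with $j>q/2$ then contribute at most $q^{q/2}\sum_{j>q/2}q^{-2j}\le q^{-q/2}$ in absolute value. If $C$ is not rainbow, all other terms vanish. If it is rainbow, they sum to at least $\beta_0(1-2q^{-2})$. This proves i).

⋄ We now prove ii). Use Lemma 1 to remove spread sets from $H$ until fewer than $q^{-8q}|\Omega|$ points remain. By (1), their cores have at most $q/2$ vertices, and these cores all contain $C(H)$. The remaining points contribute at most $q^{-5q}$ in absolute value. Apply i) to each removed set. The total failure probability is at most $|\Omega|\,q^{1-q^3}\le2^{-q^3}$. □

### 3.3 Exact cancellation

By Lemma 3, a set whose core is not rainbow has almost zero mass. To fix variables we need exact zeros. The next lemma provides them through a small correction of $\psi_\gamma$. It is a quantitative form of the rank method for monotone span programs [25, 26].

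**Lemma 4.** *Fix at most $q^q$ pairs $(g_i,C_i)$, where $C_i$ is a partial transversal and $g_i:\Omega\to\mathbb R$ vanishes outside $\Omega(C_i)$. Let $\pi_\gamma$ be the orthogonal projection of $\psi_\gamma$ onto*

$$U_\gamma=\operatorname{span}\{g_i:\ C_i\text{ is not rainbow}\}.$$

*Then $\|\pi_\gamma\|\le\eta$ with probability at least $1-q^{12-q}$.*

*Proof.*

⋄ We first define a family of shifts of a colouring. Identify each block with $\mathbb F_2^{32\ell}$, so that $\Omega$ is a binary vector space. Choose a binary $\ell\times32\ell$ matrix $G$ such that $G^Ta$ has at least $12\ell$ nonzero entries for every nonzero $a\in\Gamma$. Such a matrix exists: by Hoeffding's inequality, a random one fails for a given $a$ with probability at most $e^{-\ell}<1/q$.

For $t=(t_1,\dots,t_k)\in\Omega$, put

$$\gamma^t(v)=\gamma(v)+G(v\wedge t_i)\qquad(v\in V_i),$$

where $\wedge$ is the coordinatewise product. The functions $\varphi_t(z)=(-1)^{t\cdot z}$ form an orthonormal basis. Let $M(\alpha)$ be the support of the binary vector $(G^T\alpha_1,\dots,G^T\alpha_k)$. Then $|M(\alpha)|\ge12\ell|\alpha|$, and

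$$\varphi_t(z)\,\chi_\alpha(\gamma^t(z))=\varphi_{t'}(z)\,\chi_\alpha(\gamma(z)), \tag{3}$$

where $t'$ is obtained from $t$ by setting the coordinates in $M(\alpha)$ to zero.

⋄ We next fix $\gamma$ and build one small space that serves all shifts. Let $\mathcal Z$ be spanned by the functions

$$z\mapsto g_i(z)\,\chi_\alpha(\gamma(z))\,\varphi_{t'}(z),$$

for all $i$, all $\alpha$ with $q-1\le|\alpha|\le q$, and all $t'$ vanishing on $M(\alpha)$. Then

$$\dim\mathcal Z\le q^{q}\,q^{3q}\,q^{-12(q-1)}\,|\Omega|.$$

Suppose that $C_i$ is not rainbow for $\gamma^t$. Apply Lemma 2 to two vertices of $C_i$ with the same colour. It shows that $g_i\psi_{\gamma^t}$ is a linear combination of the functions $g_i\,\chi_\alpha(\gamma^t(\cdot))$ with $q-1\le|\alpha|\le q$. By (3) and linearity, $\varphi_t\psi_{\gamma^t}\pi_{\gamma^t}\in\mathcal Z$.

⋄ We finally average over the shifts. With $\Pi$ the orthogonal projection onto $\mathcal Z$,

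$$\|\pi_{\gamma^t}\|^2=(\psi_{\gamma^t},\pi_{\gamma^t})=(\varphi_t\psi_{\gamma^t}\pi_{\gamma^t},\Pi\varphi_t)\le q^{3q}\,\|\pi_{\gamma^t}\|\,\|\Pi\varphi_t\|.$$

Since $\sum_t\|\Pi\varphi_t\|^2=\dim\mathcal Z$, the average of $\|\pi_{\gamma^t}\|^2$ over $t$ is at most $q^{12-2q}$. For each $t$, the colouring $\gamma^t$ is uniform when $\gamma$ is. Hence $\mathbb E\|\pi_\gamma\|^2\le q^{12-2q}$, and Markov's inequality completes the proof. □

## 4 Building a point of the relaxation

In this section, the following data are fixed independently of $\gamma$:

- a spread set $A$ of level $a\le\rho$, and a subset $D\subseteq A$ with $|D|\ge|A|/2$;
- a family $\mathcal W$ of at most $2^{\rho+1}$ vector spaces of functions on $\Omega$, each of dimension at most $\rho+1$.

In the application, each space consists of the affine functions of the variables of one constraint.

### 4.1 Removing the dependence on magnitudes

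A function in these spaces may be far larger at a few points than elsewhere. The additive errors of Section 3 could then determine the sign of its average. We avoid this with a single rescaling of the points that works for all spaces. The idea is related to Forster's scaling [12]. The proof uses barycentric spanners [2] and a covering lemma of the type studied in [13].

**Lemma 5.** *There is a nonzero function $h:D\to\mathbb R_+$ with the following properties.*

*i) The function $h$ attains its maximum on at least half of $D$.*

*ii) For each $W\in\mathcal W$ and each $z$ with $h(z)>0$, there is a spread set $A_{W,z}\subseteq D$ of level $a+1$, containing $z$, such that for every $f\in W$,*

$$\big|\{z'\in A_{W,z}:\ |hf|(z')\ge|hf|(z)/q\}\big|\ \ge\ |A_{W,z}|/q. \tag{4}$$

*Proof.* Let $\Delta$ be the simplex of nonnegative functions on $D$ with sum 1. For $h\in\Delta$, call $z\in D$ *$W$-regular* if some spread set of level $a+1$ in $D$ contains $z$ and satisfies (4) for all $f\in W$.

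Let $\Delta_z$ be the set of $h\in\Delta$ such that $z$ is $W$-regular for every $W$, and $h(z')\ge h(z)$ for at least half of the points $z'\in D$. This set is closed, because it is obtained from closed sets by intersections and finite unions.

⋄ We first show that, for any $h$ and $W$, each spread set $A'\subseteq D$ of level $a+1$ contains a $W$-regular point. Associate with $z\in A'$ the linear form $f\mapsto h(z)f(z)$ on $W$. Among these forms, select a basis of their span with maximum absolute determinant. If the span is zero, select any single point. By Cramer's rule, every form is a combination of the selected ones with coefficients in $[-1,1]$.

Remove the selected points and repeat until $A'$ is exhausted. Each round removes at most $\rho+1\le q$ points, so there are at least $|A'|/q$ rounds. Let $z$ be removed in the last round. For each $f\in W$, every round removes a point $z'$ with $|hf|(z')\ge|hf|(z)/q$. Thus $z$ is $W$-regular.

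⋄ We next show that the sets $\Delta_z$ cover $\Delta$. Fix $h$. By the first step and Lemma 1, fewer than $\varepsilon|A|$ points fail to be $W$-regular. Over all $W$, this excludes fewer than $2^{\rho+1}\varepsilon|A|<|D|/2$ points. The condition on the values of $h$ holds for at least $|D|/2$ points $z$. Hence some $z$ satisfies all the conditions.

⋄ We finally apply Kakutani's fixed point theorem to

$$h\mapsto\operatorname{conv}\{\mathbf 1_{\{z\}}:\ h\in\Delta_z\}.$$

This correspondence has nonempty convex values and a closed graph. A fixed point $h$ belongs to $\Delta_z$ whenever $h(z)>0$, which gives ii). Taking $z$ to be a maximizer of $h$ gives i). □

### 4.2 The affine combination

A *labelling of size $j$* assigns to each $z\in D$ a subset $\kappa(z)\subseteq z$ with at most $j$ vertices. Labellings will describe which points satisfy the bounds of a node.

**Proposition 2.** *Let $\mathcal L$ be a fixed family of at most $2^q$ labellings of size $2\rho d$. With probability at least $1-q^{13-q}$, the following implication holds. If $C(A)$ is rainbow, there are real numbers $(\lambda_z)_{z\in D}$ with sum 1 such that*

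$$\sum_{z\in D}\lambda_zf(z)\ge0$$

*whenever $W\in\mathcal W$, $\kappa\in\mathcal L$, and $f\in W$ is nonnegative on $\{z\in D:\kappa(z)\text{ is rainbow}\}$.*

*Proof.* Take $h$ from Lemma 5 and extend it by zero to $\Omega$. For each pair $(W,\kappa)$, partition the support of $h$ into the classes

$$P_C=\{z:\ h(z)>0,\ \ \kappa(z)\cup C(A_{W,z})=C\}\subseteq\Omega(C).$$

By (2), $|C|\le(2\rho+1)d\le q/\ell$. Each partition therefore has at most $2^{35q}$ classes.

⋄ We first specify the good event. Apply Lemma 4 to the pairs $(hf\mathbf 1_{P_C},C)$, for all $(W,\kappa)$, all their classes, and all $f$ in a basis of $W$. There are $2^{O(q)}\le q^q$ such pairs.

Now consider the sets $H=\{|hf|\ge\tau\}$, with $f\in W$ and $\tau>0$. Such a set is determined by the signs of $2|\Omega|$ linear forms in $(f,\tau)$, a vector of dimension at most $\rho+2$. By the usual bound on the faces of a hyperplane arrangement, there are $|\Omega|^{O(\rho)}$ such sets for each $W$.

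We require Lemma 3 ii) for all nonempty sets $H$, $H\cap P_C$ and $H\setminus A_{W,z}$. We require Lemma 3 i) for the sets $H\cap A_{W,z}\subseteq A_{W,z}$ and $\{h\ge\tau\}\subseteq A$, whenever they meet its size condition. The number of requirements is $|\Omega|^{O(\rho)}2^{O(q)}=2^{o(q^3)}$. With probability at least $1-q^{13-q}$, they all hold and $\|\pi_\gamma\|\le\eta$.

Assume this event, and assume that $C(A)$ is rainbow. Define

$$\Lambda(f)=(\psi_\gamma-\pi_\gamma,\ hf).$$

⋄ We next prove that $\Lambda(1)>0$. For $0<\tau\le\max h$, the set $\{h\ge\tau\}$ contains at least a quarter of $A$. By Lemma 3 i) and (2), its $\mu_\gamma$-mass is at least $2^{-q}$. Integrating over $\tau$ gives

$$\Lambda(1)\ge(2^{-q}-\eta)\max h>0.$$

⋄ We finally prove that $\Lambda(f)\ge0$ for $W,\kappa,f$ as in the statement. Let $P$ be the union of the classes $P_C$ with $C$ rainbow, and put $g=|hf|$. Then $hf=g$ on $P$. The function $hf\mathbf 1_{\Omega\setminus P}$ lies in $U_\gamma$, which is orthogonal to $\psi_\gamma-\pi_\gamma$. Therefore

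$$\Lambda(f)=(\psi_\gamma-\pi_\gamma,\ g\mathbf 1_P).$$

If $g\mathbf 1_P=0$, we are done. Otherwise let $z$ maximize $g$ over $P$, and put $\theta=g(z)>0$ and $H_\tau=\{g\ge\tau\}$. Each class with $C$ not rainbow satisfies $\mu_\gamma(H_\tau\cap P_C)\le\eta$. Hence

$$\Lambda(f)\ \ge\ \int_0^\theta\mu_\gamma(H_\tau\cap P)\,d\tau-\eta\theta\ \ge\ \int_0^\theta\mu_\gamma(H_\tau)\,d\tau-(2^{35q}+1)\eta\theta .$$

We always have $\mu_\gamma(H_\tau)\ge-\eta$. For $\tau\le\theta/q$, inequality (4) shows that $H_\tau$ contains a fraction at least $1/q$ of $A_{W,z}$. The core of $A_{W,z}$ is rainbow because $z\in P$. For these $\tau$, Lemma 3 and (2) give

$$\mu_\gamma(H_\tau)=\mu_\gamma(H_\tau\cap A_{W,z})+\mu_\gamma(H_\tau\setminus A_{W,z})\ge\frac{2^{-8\rho^2}}{2q}-\eta\ge2^{-q}-\eta .$$

Since $\eta=2q^{-q/2}$ and $q$ is large,

$$\Lambda(f)\ge\theta\left(\frac{2^{-q}}q-(2^{35q}+2)\eta\right)>0 .$$

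The coefficients of the linear form $\Lambda/\Lambda(1)$ are the required $\lambda_z$. □

## 5 Extension to branch-and-bound trees

We now prove Theorem 1. Each transversal $z$ gives a feasible solution of $(P_N)$ with $x=\mathbf 1_z$. Fix a feasible extension $w(z)$ for $(F)$ with $w_0(z)\le-k=-q^2$. We regard the variables $w_j$ as functions on $\Omega$, and call the functions $\pm w_j$ *directions*. There are at most $2^{\rho+1}$ directions.

The tree and its real branching points may depend on $\gamma$, whereas the data of Proposition 2 may not. We therefore prepare in advance a small family of data that suffices for every tree. The successive deletion of exceptional points is adapted from [14].

### 5.1 A family of states independent of the colouring

A *state* is a triple $(a,A,D)$, where $A$ is a spread set of level $a$ and $D\subseteq A$. The initial state is $(0,\Omega,\Omega)$.

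Consider a state, a direction $\omega$ and a partial transversal $C$. If $D$ contains spread sets of level $a+1$ with core $C$, fix one that maximizes the minimum of $\omega$. Denote this set by $A_{\omega,C}$ and the minimum by $\theta_{\omega,C}$.

Call $z\in D$ *covered for $\omega$* if $\omega(z)\le\theta_{\omega,C}$ for some $C\subseteq z$ for which $A_{\omega,C}$ exists. Choose one such $C$ and denote it by $\kappa_\omega(z)$.

Fewer than $\varepsilon|A|$ points are uncovered for $\omega$. Otherwise, by Lemma 1, they would contain a spread set of level $a+1$, and a minimizer of $\omega$ on that set would be covered.

We allow two moves.

- A *jump* selects an existing $A_{\omega,C}$ and passes to $(a+1,A_{\omega,C},A_{\omega,C})$.
- A *cleaning* deletes from $D$ every point that is uncovered for some direction. It records the labellings $\kappa_\omega$ of all directions.

A *history* is a sequence of at most $2^\rho$ moves from the initial state, with at most $\rho$ jumps. A cleaning involves no choice. A jump is specified by its position, a direction, and one of at most $2^{9\rho^2}$ cores, by (2). Hence there are at most $2^{11q}$ histories.

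The cleanings after the last jump delete at most $2^\rho\,2^{\rho+1}\varepsilon|A|\le|A|/2$ points. Thus the final state of each history satisfies the assumptions of Section 4.

The *basic labellings* of a history, all restricted to its final set $D$, are:

- the empty labelling;
- for each pair $\{v,v'\}$, the labelling equal to this pair when $z$ contains it, and empty otherwise;
- the labellings recorded by its cleanings.

There are at most $2^{2\rho+2}$ of them, each of size $d$. Let $\mathcal L$ consist of the pointwise unions of at most $2\rho$ basic labellings. Then $|\mathcal L|\le2^q$.

Let $\mathcal W$ consist of the spaces $W_J=\operatorname{span}\{1,\ w_j\ (j\in J)\}$, where $J\in\mathcal J$ or $J$ is a singleton. With probability at least

$$1-2^{11q}q^{13-q}\ge1-2^{-q},$$

the implication of Proposition 2 holds for all histories at once. Fix such a colouring $\gamma$.

### 5.2 Proof of Theorem 1

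Take any tree with root $B_\gamma$ and at most $2^\rho$ nodes. Every restriction defining one of its boxes has the form $\omega\in I$, where $\omega$ is a direction and $I$ is a half-line bounded above.

⋄ We first walk to a leaf while building a history. We maintain two properties:

(a) the core $C(A)$ is rainbow;

(b) for each restriction $\omega\in I$ of the current box, there is a basic labelling $\kappa$ such that $\omega(z)\in I$ for all $z\in D$ with $\kappa(z)$ rainbow.

At the root, the core is empty. The restriction $e_{vv'}\ge0$ uses the empty labelling. The restriction $e_{vv'}\le0$ uses the labelling of the pair $\{v,v'\}$, which is not rainbow.

At an internal node, select the child with the smaller subtree, breaking ties arbitrarily. Choose the direction $\omega$ so that this child imposes $\omega\in I^+$, with $I^+$ bounded below. The other child imposes $\omega\in I^-$.

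Suppose that $\theta_{\omega,C}\in I^+$ for some rainbow $C$. We go to the selected child and jump to $A_{\omega,C}$. The new restriction holds on this entire set, so the empty labelling serves for it.

Otherwise we go to the other child and clean. Let $z$ be a surviving point with $C=\kappa_\omega(z)$ rainbow. Then $\omega(z)\le\theta_{\omega,C}$ and $\theta_{\omega,C}\notin I^+$, so $\omega(z)\notin I^+$. Since $w(z)$ is feasible, $\omega(z)\in I^-$. Thus $\kappa_\omega$ serves for the new restriction.

In both cases (a) holds, and the earlier restrictions retain (b) because $D$ only shrinks. Each jump at least halves the current subtree, so there are at most $\rho$ jumps. We reach a leaf $B$ with a valid history.

⋄ We now build a point of the relaxation on $B$. By (a), Proposition 2 provides coefficients $\lambda_z$. Put

$$\bar w=\sum_{z\in D}\lambda_zw(z).$$

The coefficients sum to 1, so $\bar w\in E$.

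Let $J\in\mathcal J$ or let $J$ be a singleton. The box $B_J$ is defined by at most $2\rho$ of the restrictions. Let $\kappa\in\mathcal L$ be the union of their labellings, and put

$$Z_J=\{w(z)_J:\ z\in D,\ \kappa(z)\text{ is rainbow}\}.$$

By (b), $Z_J\subseteq B_J$. By Proposition 2, every affine function that is nonnegative on $Z_J$ is nonnegative at $\bar w_J$. As $Z_J$ is finite, it follows that $\bar w_J\in\operatorname{conv}Z_J$.

For $J\in\mathcal J$, this gives $\bar w_J\in\operatorname{conv}(K_J\cap B_J)$. For singletons, it gives $\bar w\in B$ and $\bar w_0\le-q^2$. Hence $v_F(B)\le-q^2$. □

## 6 The case of the reformulations $(QP_{S_0,\dots,S_m})$

For the family of [4], we can compare complete trees on a single instance.

Let $m\ge2$ and $p\ge8$. Take 0-1 variables $\xi_1,\dots,\xi_m$, and $m^2p$ disjoint triples of further 0-1 variables. Divide the triples into groups $\mathcal G_1,\dots,\mathcal G_m$ of $mp$ triples each. Write $\sigma_T$ for the sum of the variables of a triple $T$, and consider

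$$(P_{m,p})\begin{cases}\min\ -\sum_{j=1}^m\xi_j\\ \text{s.t.}\quad \xi_j+\sum_{T\in\mathcal G_j}(\sigma_T-1)(\sigma_T-\xi_j)\le0&j=1,\dots,m.\end{cases}$$

Each product is nonnegative at 0-1 points, and the zero vector is feasible. The optimal value is therefore 0.

In this section, trees branch on the 0-1 variables, and a reformulation is bounded by its continuous relaxation. A tree *solves* the problem if every leaf has a bound greater than $-1$.

**Theorem 2.**

*i) A tree with $m+1$ leaves solves $(P_{m,p})$ with the bound of $(SDP)$. The same tree solves it with a reformulation $(QP_{S_0,\dots,S_m})$ that has $m$ nonzero matrices.*

*ii) If at most $m-1$ of the matrices $S_0,\dots,S_m$ are nonzero, every tree that solves $(P_{m,p})$ with this reformulation has at least $(3/2)^{p-7}$ leaves.*

*Proof.*

⋄ We first prove i). Take $S_0=0$ and $S_j=\sum_{T\in\mathcal G_j}\mathbf 1_T\mathbf 1_T^T$. When $\xi_j=1$, the McCormick inequalities make all products with $\xi_j$ exact. In both relaxations, constraint $j$ then implies

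$$1+\sum_{T\in\mathcal G_j}(\sigma_T-1)^2\le0,$$

which is impossible. Branch successively on $\xi_1,\dots,\xi_m$. The only feasible leaf has bound 0.

⋄ For ii), we first find a group that every matrix neglects. Call the trace of the $3\times3$ block of $S$ on $T$ the *$S$-trace* of $T$. For each nonzero matrix $S$ of the reformulation, select a group whose $p$-th largest $S$-trace is maximal. Denote this trace by $\tau_S$, and let $\mathcal H_S$ consist of $p$ triples of that group with $S$-trace at least $\tau_S$.

Some group $\mathcal G_j$ is never selected. For each $S$, fewer than $p$ of its triples have $S$-trace above $\tau_S$. It therefore contains a set $\mathcal H$ of $p$ triples whose $S$-trace is at most $\tau_S$ for every $S$.

⋄ We next show that certain leaves fix many variables. Draw a random 0-1 point as follows: $\xi$ is the $j$-th unit vector, and each triple is independently a uniformly random unit vector. Consider a leaf that contains such a point, and suppose that it fixes variables in at most $p-8$ triples.

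Choose two entirely free triples in $\mathcal H$, and eight in each $\mathcal H_S$. Modify the point on these triples according to the table, where $I_3$ is the identity matrix. Set all remaining entries of $Y$ equal to the corresponding products.

| Triple | Variables | Block of $Y$ | Linearized term of its constraint | Contribution to $\langle S,xx^T-Y\rangle$ |
|---|---|---|---|---|
| chosen in $\mathcal H$ | all $1/2$ | $I_3/2$ | $-1/2$ | at most $\tau/4$ |
| chosen in another group | all $1/4$ | $I_3/4$ | $0$ | at most $-\tau/16$ |

Here $\tau$ is the $S$-trace of the triple. The last column uses that the entries of a positive semidefinite $3\times3$ matrix sum to at most three times its trace.

The new point respects the leaf and the McCormick inequalities. Every linearized constraint holds with equality. For each nonzero $S$,

$$\langle S,xx^T-Y\rangle\le2\cdot\frac{\tau_S}{4}-8\cdot\frac{\tau_S}{16}=0 .$$

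The point is thus feasible for the continuous relaxation, with value at most $-1$. This is impossible in a tree that solves the problem.

⋄ Every leaf that the random point can reach therefore fixes variables in at least $p-7$ triples. It is reached with probability at most $(2/3)^{p-7}$, which proves ii). □

For $m=2$, the instance has $12p+2$ variables, and keeping two convex quadratic constraints solves it with three leaves. Every reformulation that linearizes both constraints needs exponentially many. This includes the root-optimal reformulation of [4, Corollary 1].

## 7 Conclusion

One convex quadratic function can store the semidefinite bound of one node. Theorem 1 shows that no polynomial-size system of linear equations and low-dimensional constraints can store it for all nodes, even approximately and with the help of polynomially many further branchings. A method of polynomial size that guarantees this strength throughout the search must leave our model, for instance by keeping a large semidefinite constraint or by generating new convexifications or cuts at the nodes. Theorem 2 shows that, already within the family of [4], an optimal root bound is compatible with an exponential loss in tree size.

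Both results are worst-case statements. The constants of Theorem 1 have not been optimized, and the theorem says nothing about instances of practical size. The best possible exponent remains to be determined.
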